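# How Many Clean Samples Repair a Lossy Corruption? All Minimax Rates in Total Variation When the Corrupted Distribution Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossy corruption process leaves the data distribution undetermined, and recent generative methods remove the ambiguity with a few clean samples. We study how many are needed. We assume that the corruption process and the corrupted distribution are known exactly, impose no structure on the clean density, and measure the minimax total variation error after $m$ clean samples. In this setting we classify, up to universal constants, all learning curves that a corruption process can have. If its null space has finite dimension $d\ge1$, the error is asymptotic to $\sqrt{d/(2\pi m)}$. If the dimension is infinite, the error is at least $(1-o(1))\,m^{-1/4}/\sqrt{2\pi}$, and one process attains this bound, constant included. No asymptotic rate lies strictly between $m^{-1/2}$ and $m^{-1/4}$, while every slower power occurs. On $k$ symbols, deterministic maps such as grayscale conversion need order $d/\varepsilon^2$ clean samples for small error $\varepsilon$. With probability at least $0.99$, a uniformly random null space needs only $O(\varepsilon^{-4})$, however large $d$ is, provided $\varepsilon\ge C/\sqrt{\log(2k/d)}$. Finally, for each $m$ we construct a process on which the minimax error is $O(m^{-1/4})$ but the information projection behind SFBD-OMNI has error at least $1/4$.

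## 1 Introduction

Generative models are often trained in domains where clean data are scarce and degraded measurements are plentiful. When the corruption operator is injective on distributions, the corrupted distribution determines the clean one (Bora et al., 2018). For lossy operators it does not. Lu, Yu and Lo (2025) handle this case with SFBD-OMNI, which matches the corrupted distribution and uses a small clean set to choose among the solutions. Their experiments succeed with as few as 50 clean images. Their analysis identifies the target of the algorithm, but does not bound the distance from that target to the truth.

This leaves a basic question open: *once the corrupted distribution is known, how does the best achievable error depend on the number of clean samples and on the corruption process?*

Counting parameters suggests an answer. If the process erases $d$ directions in the space of densities, the error should be about $\sqrt{d/m}$, and recovery should be impossible when $d=\infty$. The first prediction is correct for large $m$. The second is false. A density must be nonnegative, and this constraint alone can make an infinite-dimensional ambiguity learnable.

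Our main result lists all possible behaviours of the minimax total variation error over all clean densities. The error is always of order $\sqrt{e(m)/m}$, where the *effective nullity* $e(m)$ obeys three elementary constraints. Conversely, every sequence obeying them comes from a corruption process (Theorem 1). One constraint forces a gap between the rates $m^{-1/2}$ and $m^{-1/4}$, and we find the exact constant on each side (Theorem 2).

On finite alphabets, we identify the hardest and easiest processes of a given nullity, up to constants. Deterministic maps are the hardest. Random null spaces are the easiest, and above an accuracy threshold they need a number of clean samples that does not depend on the dimension (Theorem 3). The information projection, which SFBD-OMNI approaches as its clean-sample weight vanishes, can miss this gain entirely (Theorem 4). Appendix A discusses earlier work and the origins of the techniques.

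## 2 Preliminary

**Corruption operators.** Let $(\mathcal X,\mu)$ be a standard Borel probability space. Clean distributions are densities with respect to $\mu$. Any $\sigma$-finite reference measure reduces to this case. A Markov kernel $r$ defines the corruption operator $Tp=\int r(\cdot\mid x)\,p(x)\,d\mu(x)$. Write
$$
N_T=\{v\in L^1(\mu):Tv=0\},\qquad d=\dim N_T,\qquad \mathcal S(q)=\{p\text{ a density}:Tp=q\}.
$$
We call $d$ the *nullity*. Every $v\in N_T$ has mean zero. The solution set $\mathcal S(Tp_0)$ consists of the nonnegative elements of $p_0+N_T$, so it is convex.

**The learning curve.** Let $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. An estimator $\hat p$ maps $m$ independent samples from $p$ to a density. Define
$$
R(m;\mathcal P)=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p),
\qquad R_T(m)=\sup_q R(m;\mathcal S(q)).
$$
Thus $R_T(m)$ is the minimax error of a learner who knows $T$ and $q=Tp$. The identifiable case is $d=0$, where $R_T\equiv0$.

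In upper bounds we may output any function $f$ of integral one. Indeed, the density $f_+/\int f_+$ is within total variation $\int(f-p)_+=\frac12\|f-p\|_1$ of $p$.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. We write $\gamma$ for standard Gaussian measure, $g$ for a standard Gaussian vector, and $|\cdot|$ for the Euclidean norm.

## 3 Learning Curves of Lossy Corruptions

### 3.1 Classification

Call a sequence $e(1),e(2),\dots$ with $e(1)=1$ a *profile* if

1. $e(m)$ is nondecreasing, with limit $e(\infty)\in[1,\infty]$;
2. $e(m)/m$ is nonincreasing;
3. $e(m)\ge\min\{e(\infty),\sqrt m\}$ for every $m$.

**Theorem 1 (Classification).** *There is a universal constant $C$ with the following properties.*

*(a) Every corruption operator of nullity $d\in[1,\infty]$ has a profile $e$ with $e(\infty)=d$ such that*
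$$
C^{-1}\sqrt{e(m)/m}\ \le\ R_T(m)\ \le\ C\sqrt{e(m)/m}\qquad\text{for all }m\ge1. \tag{1}
$$

*(b) For every profile $e$, some corruption operator satisfies (1). If $e(\infty)<\infty$, its input space can be taken finite.*

The proofs are in Appendices B–F. The first condition says that a learning curve cannot fall faster than $m^{-1/2}$ over any range of sample sizes. The second says that more data do not hurt. The third says that the effective nullity is at least $\sqrt m$ until it reaches the true nullity. By part (b), there are no other restrictions.

In particular, $m^{-\alpha}$ is the order of a learning curve exactly when
$$
\alpha\in[0,\tfrac14]\cup\{\tfrac12\}.
$$

### 3.2 Exact constants on both sides of the gap

**Theorem 2 (Two laws).** *(a) If $1\le d<\infty$, then*
$$
R_T(m)\le\min\Big\{\frac12\sqrt{\frac dm},\ \sqrt{\frac d{2\pi m}}+\frac dm\Big\},
\qquad \lim_{m\to\infty}\sqrt m\,R_T(m)=\sqrt{\frac d{2\pi}} .
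$$

*(b) If $d=\infty$, then $\liminf_{m\to\infty}m^{1/4}R_T(m)\ge1/\sqrt{2\pi}$.*

*(c) There is a corruption operator with $d=\infty$ such that, for all $m$,*
$$
R_T(m)\le\frac{m^{-1/4}}{\sqrt{2\pi}}+C\sqrt{\frac{\log 2m}{m}} .
$$

At best, then, an infinite-dimensional null space behaves like one of dimension $\sqrt m$.

**Why nonnegativity helps.** The operator in (c) acts on Gaussian sequence space and erases the linear functions $\langle x,t\rangle$, $t\in\ell^2$. A solution set has the form $\{p_0+\langle x,t\rangle:t\in K\}$. Nonnegativity gives $\max_i\langle x,-t_i\rangle\le p_0(x)$ for any finitely many $t_i\in K$. Integrating shows that $K$ has Gaussian width at most one. Hence every solution set is covered by $\exp(C/\varepsilon^2)$ balls of radius $\varepsilon$, and $C/\varepsilon^4$ clean samples suffice to select one.

## 4 Hardest and Easiest Corruptions on a Finite Alphabet

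Let $\mathcal X$ have $k$ points, with $\mu$ uniform. For $1\le d<k$, put
$$
\psi(m)=\min\Big\{\sqrt{\frac dm},\ \ m^{-1/4}+\frac1{\sqrt{\log(2k/d)}}\Big\}.
$$

**Theorem 3 (Extremal corruptions).** *(a) Every operator of nullity $d$ on $k$ symbols satisfies $\psi(m)\lesssim R_T(m)\le\min\{1,\sqrt{d/m}\}$ for all $m$.*

*(b) If the corruption is a deterministic map, then $R_T(m)\asymp\min\{1,\sqrt{d/m}\}$.*

*(c) Suppose $N_T$ is uniformly distributed among the $d$-dimensional subspaces of mean-zero vectors. With probability at least $0.99$, $R_T(m)\asymp\psi(m)$ for all $m$ simultaneously.*

Part (c) describes a threshold in the target accuracy. For $\varepsilon\ge C/\sqrt{\log(2k/d)}$, a total of $O(\varepsilon^{-4})$ clean samples suffices for every clean distribution. For $\varepsilon\le c/\sqrt{\log(2k/d)}$, order $d/\varepsilon^2$ samples are necessary. When $d\approx k^{0.99}$, for example, a constant-factor change in accuracy raises the requirement from $O(\log^2k)$ samples to order $k^{0.99}\log k$.

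Parts (a) and (b) show where this saving is unavailable. If the corruption is deterministic, or erases a fixed fraction of all directions, parameter counting is correct at every sample size.

## 5 The Information Projection Is Not Optimal

Let $h$ be the empirical distribution of the clean samples. SFBD-OMNI minimizes $D_{\rm KL}(q\,\|\,Tp)+\lambda D_{\rm KL}(h\,\|\,p)$. Lu, Yu and Lo (2025) identify its limit as $\lambda\to0$ with the information projection
$$
h^\dagger\in\arg\min_{p\in\mathcal S(q)}D_{\rm KL}(h\,\|\,p).
$$

**Theorem 4.** *For every $m$, there are a corruption operator on a finite alphabet with $R_T(m)\le Cm^{-1/4}$ and a clean density $p$ with the following property. For every clean sample of size $m$, every information projection onto $\mathcal S(Tp)$ satisfies $\mathrm{TV}(h^\dagger,p)\ge1/4$.*

The failure comes from memorization. In the example, the null space contains functions that peak at any prescribed $m$ points. Nonnegativity limits the total perturbation, and $h^\dagger$ spends all of it on these directions. It then ignores a binary feature that the clean samples alone would estimate at rate $m^{-1/2}$. The estimator attaining $Cm^{-1/4}$ avoids this by coarsening $\mathcal S(q)$ before looking at the clean data.

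## 6 Discussion

With the corrupted distribution known, nullity determines the asymptotic value of clean samples whenever it is finite. At moderate sample sizes, and at all sample sizes when the nullity is infinite, the position of the null space relative to the nonnegative functions also matters. Theorem 1 describes everything that this position can do to the learning curve.

The results concern worst-case total variation error over all densities. They do not cover finitely many corrupted samples, structured model classes, or perceptual metrics. The classification also gives no formula for the profile of a given operator beyond Theorems 2 and 3. The estimator in Theorem 3(c) uses a net of the solution set, and we do not know whether a polynomial-time method attains the same rate.

## Appendix A. Related Work

**Learning from corrupted data.** The setting and the projection $h^\dagger$ come from Lu, Yu and Lo (2025). Bora et al. (2018) and Tachella et al. (2022) study identifiability from corrupted data alone. Lu, Wu and Yu (2025) and Daras et al. (2025) study the value of clean samples under Gaussian noise, the latter through minimax bounds for Gaussian mixtures. Gaussian convolution is injective, so their difficulty comes from the finite corrupted sample. Ours comes from the null space.

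**Constrained estimation.** For a corruption with constant output on $k$ symbols, $d=k-1$ and Theorem 2(a) reduces to the known risk of learning a discrete distribution (Kamath et al., 2015; see also Han et al., 2015). Bickel et al. (1991) estimate linear functionals when marginals are known. Yatracos (1985), Yang and Barron (1999), and Shrotriya and Neykov (2022) relate the rate of a given density class to its entropy. We determine which rates can arise when the class is cut out by a corruption operator and nonnegativity alone. To our knowledge, the gap and the classification are new. Bousquet et al. (2021) prove a trichotomy of a similar spirit for distribution-dependent rates in classification.

**Techniques.** Donoho and Tanner (2005) showed that nonnegativity can make sparse solutions of underdetermined systems unique. We assume no sparsity. The rate $m^{-1/4}$ and sparse least favourable priors are familiar from estimation over $\ell_1$-balls (Donoho and Johnstone, 1994). Our use of the Khatri–Šidák inequality follows Gluskin (1989), and the random projection in Appendix E follows Diaconis and Freedman (1984).

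Besides textbook inequalities, we use the following results.

- **Lewis (1978).** Every $D$-dimensional subspace of $L^1(\mu)$ equals $\{w\langle u,t\rangle:t\in\mathbb R^D\}$ for a density $w$ and a map $u:\mathcal X\to S^{D-1}$ with $\int uu^\top w\,d\mu=I/D$. We call $(w,u)$ its *Lewis representation*.
- **Khatri (1967), Šidák (1967).** If $K$ is symmetric and convex and $S$ is a symmetric slab, then $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$.
- **Sudakov minoration** (see Ledoux and Talagrand, 1991). If $t_1,\dots,t_J$ are $\delta$-separated, then $\mathbb E\max_i\langle g,t_i\rangle\ge c\delta\sqrt{\log J}$.
- **Maurer (2016).** For a 1-Lipschitz $F:\mathbb R^J\to\mathbb R$, a class of $\mathbb R^J$-valued functions $f$, and independent random signs, $\mathbb E\sup_f\sum_j\epsilon_jF(f(x_j))\le\sqrt2\,\mathbb E\sup_f\sum_{j,i}\epsilon_{ji}f_i(x_j)$.
- **Talagrand (1996).** $W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\,\|\,\gamma)$.
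- **Goldstein (2010).** A sum of independent centred variables, each bounded by $b$, is within $W_1$-distance $b$ of the centred Gaussian with the same variance.
- **Komlós (1967).** A bounded sequence in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere.

## Appendix B. Theoretical Results Related to the Lower Bounds

Let $B(m;\Pi)$ be the Bayes risk of a prior $\Pi$. Given the data, let $p'$ be an independent draw from the posterior of $p$. Then
$$
\tfrac12\,\mathbb E\,\mathrm{TV}(p,p')\le B(m;\Pi)\le\mathbb E\,\mathrm{TV}(p,p'). \tag{2}
$$
The first inequality is the triangle inequality. The second follows by using the posterior mean as the estimator.

**Lemma 1.** *For any set $\mathcal P$ of densities, $R(m;\mathcal P)$ is the supremum of $B(m;\Pi)$ over finitely supported priors on $\mathcal P$.*

*Proof.* Call the supremum $b$. Clearly $R\ge b$. For finite $\mathcal P$, equality follows from the separating hyperplane theorem, since the loss is convex in the estimator.

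In general, choose a dense sequence $p_1,p_2,\dots$ in $\mathcal P$ and estimators $f_n$ with risk at most $b+1/n$ at $p_1,\dots,p_n$. The $f_n$ are bounded in $L^1(\mu^{m+1})$. By Komlós's theorem, the Cesàro means of a subsequence converge almost everywhere to some $f\ge0$. By Fatou's lemma, $f$ has mass at most one for almost every sample.

For densities, $\mathrm{TV}(\hat p,p)=\int(p-\hat p)_+$. Convexity and dominated convergence therefore give $\mathbb E_{p_j}\int(p_j-f)_+\le b$ for every $j$. Adding a nonnegative constant to make $f$ a density preserves this bound. The risk is continuous in $p$ under total variation, so the bound extends to $\mathcal P$. ∎

**Lemma 2.** *If $\mathcal P$ is convex and $m\le m'$, then $R(m';\mathcal P)\ge\frac1{10}\sqrt{m/m'}\,R(m;\mathcal P)$.*

*Proof.* Fix a finitely supported prior $\Pi$ and let $A=\lceil2m'/m\rceil\le3m'/m$. Draw $p_1,\dots,p_A$ independently from $\Pi$, and let the truth be their average. Generate each of the $m'$ samples by choosing a uniform index $i$ and sampling from $p_i$. Reveal the indices to the learner.

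Given these data, the $p_i$ are independent. Let $p_i'$ be independent posterior draws. The differences $\delta_i=p_i-p_i'$ are conditionally independent and symmetric. The Khintchine and Cauchy–Schwarz inequalities, applied at each $x$, give
$$
\mathbb E\Big\|\sum_i\delta_i\Big\|_1\ge\frac1{\sqrt2}\,\mathbb E\int\Big(\sum_i\delta_i^2\Big)^{1/2}d\mu\ge\frac1{\sqrt{2A}}\sum_i\mathbb E\|\delta_i\|_1 .
$$
Index $i$ is chosen at most $m$ times with probability at least $1/2$, independently of $p_i$. By (2), $\mathbb E\|\delta_i\|_1\ge B(m;\Pi)$. Applying (2) to the average gives
$$
R(m';\mathcal P)\ge\frac1{4A}\,\mathbb E\Big\|\sum_i\delta_i\Big\|_1\ge\frac{B(m;\Pi)}{4\sqrt{2A}} .
$$
Since $4\sqrt6<10$, Lemma 1 finishes the proof. ∎

**Lemma 3.** *Let $E\subseteq N_T$ have dimension $1\le D<\infty$. Then*
$$
R_T(m)\gtrsim\min\{D^{-1/2},\sqrt{D/m}\}.
$$
*If a basis of $E$, viewed as a map $\mathcal X\to\mathbb R^D$, takes at most $k$ nonzero values, then also*
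$$
R_T(m)\gtrsim\min\{(\log(2k/D))^{-1/2},\sqrt{D/m}\}.
$$

*Proof.* Let $(w,u)$ be the Lewis representation of $E$. Put
$$
K=\{t:|\langle u(x),t\rangle|\le\beta\text{ for almost every }x\text{ with }w(x)>0\}.
$$
In the first case take $\beta=2\sqrt D$, so that $\gamma(K)\ge3/4$. In the second take $\beta^2=2\log(2k/D)$. Then $K$ is an intersection of at most $k$ slabs, and the Khatri–Šidák inequality gives $\gamma(K)\ge(1-D/2k)^k$. In both cases $\gamma(K)\ge e^{-D}$.

Let $G$ have law $\Pi=\gamma(\cdot\mid K)$. The same inequality shows that, for each unit vector $z$, $|\langle z,G\rangle|$ is stochastically dominated by the absolute value of a standard Gaussian. Hence $\mathbb E|G|^2\le D$ and $\mathbb E\langle z,G\rangle^4\le3$.

Set $\theta=\min\{1/\beta,\sqrt{D/m}\}$ and $p_G=w(1+\theta\langle u,G\rangle)$. These are densities in $\mathcal S(Tw)$. Since $D_{\rm KL}(p_G\,\|\,w)\le\chi^2(p_G\,\|\,w)=\theta^2|G|^2/D$, the mutual information between $G$ and the sample is at most $m\theta^2\le D$.

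Let $G'$ be a posterior draw. The KL divergence of the law of $(G,G')$ from $\gamma\otimes\Pi$ equals
$$
I(G;G')+D_{\rm KL}(\Pi\,\|\,\gamma)\le2D .
$$
Every ball of radius $c_1\sqrt D$ has Gaussian measure at most $(c_1\sqrt e)^D$. Choose $c_1$ to make this $e^{-6D}$. Data processing gives
$$
\mathbb P(|G-G'|\le c_1\sqrt D)\le\frac{2D+\log2}{6D}\le\frac12 .
$$

Draw $x$ from $w$ independently and let $Z=\langle u(x),G-G'\rangle$. Then $\mathbb EZ^2=\mathbb E|G-G'|^2/D\ge c_1^2/2$ and $\mathbb EZ^4\le48$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge c$. By (2), $R_T(m)\ge\theta\,\mathbb E|Z|/4\gtrsim\theta$. ∎

Taking $D=\min\{d,\lfloor\sqrt m\rfloor\}$ gives, for every operator,
$$
R_T(m)\gtrsim\sqrt{\min\{d,\sqrt m\}/m}. \tag{3}
$$

## Appendix C. Theoretical Results Related to the Upper Bounds

The first lemma lets us specify an operator through its null space.

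**Lemma 4.** *Every closed subspace $N\subset L^1(\mu)$ of mean-zero functions equals $N_T$ for some corruption operator.*

*Proof.* The quotient $L^1/N$ is separable. By the Hahn–Banach theorem, there are functions $|f_j|\le1$, $j\ge1$, with $N=\{v:\int f_jv\,d\mu=0\text{ for all }j\}$. Let the kernel output $(j,\pm)$ with probability $2^{-j}(1\pm f_j(x))/2$. ∎

Call a centred random vector $a$ *$(J,\eta)$-Gaussian* if $\mathbb E\langle a,t\rangle^2\le4|t|^2$ for all $t$, and
$$
\mathbb E\max_{i\le J}\,(b_i+\langle a,t_i\rangle)\ \ge\ \mathbb E\max_{i\le J}\,(b_i+\langle g,t_i\rangle)-\eta \tag{4}
$$
for all $b_i\in\mathbb R$ and $|t_i|\le1$. We allow infinitely many coordinates, in which case $t\in\ell^2$ and $\langle a,t\rangle$ is an $L^2$ limit. The definition has three consequences.

First, $J$ may be decreased, by repeating vectors.

Second, the concatenation of independent $(J,\eta_s)$-Gaussian vectors is $(J,\sum_s\eta_s)$-Gaussian. To see this, replace the blocks by Gaussian ones in turn, conditioning on the other blocks and absorbing them into the $b_i$. Infinitely many blocks are handled by $L^2$ convergence.

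Third, if $J\ge2$ and $\eta\le1/8$, then
$$
\tfrac12|t|\le\mathbb E|\langle a,t\rangle|\le2|t| . \tag{5}
$$
Indeed, for $|t|=1$ we have $\mathbb E|\langle a,t\rangle|=2\,\mathbb E\max\{0,\langle a,t\rangle\}\ge\sqrt{2/\pi}-1/4$.

**Lemma 5.** *Let $(\mathcal X,\mu)$ be a product of two probability spaces, and suppose*
$$
N_T=\{f(x_0)+\langle a(x_1),t\rangle:f\in E_0,\ t\text{ arbitrary}\},
$$
*where $\dim E_0=D_0<\infty$ and $a$ is $(J,1/8)$-Gaussian with $J\ge2$. Then*
$$
R_T(m)\lesssim\frac1{\sqrt{\log J}}+\sqrt{\frac{D_0+\log J}m}.
$$

*Proof.* Fix $q$ and $p_0\in\mathcal S(q)$. Let $K$ be the set of $t$ such that $p_0+f+\langle a,t\rangle\ge0$ for some $f\in E_0$. Integrating out $x_0$ gives $\bar p_0+\langle a,t\rangle\ge0$, where $\bar p_0$ is the marginal density of $x_1$.

Thus $\langle a,t\rangle$ is a difference of two densities, and (5) gives $|t|\le4$. Moreover, any $t_1,\dots,t_J\in K$ satisfy $\mathbb E\max_i\langle a,-t_i\rangle\le\int\bar p_0=1$. Applying (4) to the vectors $-t_i/4$ gives $\mathbb E\max_i\langle g,t_i\rangle\le3/2$. By Sudakov minoration, $K$ has a net $V$ of radius $C/\sqrt{\log J}$ with fewer than $J$ points.

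By (5), every $p\in\mathcal S(q)$ is within $L^1$-distance $C/\sqrt{\log J}$ of
$$
\mathcal F=\{p_0+f+\langle a,t\rangle:f\in E_0',\ t\in V\},
$$
where $E_0'$ is a countable dense subset of $E_0$. All members of $\mathcal F$ have integral one.

We apply the estimator of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{F>F'\}$ with $F,F'\in\mathcal F$, and let $P_m$ be the empirical measure. Choose $\hat F\in\mathcal F$ to minimize $\sup_{A\in\mathcal A}|\int_AF-P_m(A)|$ to within $1/m$. Since $\|F-F'\|_1=2\int_{\{F>F'\}}(F-F')$, the triangle inequality gives
$$
\|\hat F-p\|_1\le3\inf_{F\in\mathcal F}\|F-p\|_1+4\sup_{A\in\mathcal A}\Big|P_m(A)-\int_Ap\Big|+\frac2m .
$$
The class $\mathcal A$ is a union of at most $J^2$ classes of VC dimension at most $D_0+1$. On each, the expected supremum is at most $C\sqrt{(D_0+1)/m}$ (Devroye and Lugosi, 2001). By the bounded differences inequality, taking the maximum over the classes adds at most $C\sqrt{(\log J)/m}$. ∎

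The next lemma shows that (4) needs only polynomially many support points per dimension. This is what makes Lemmas 3 and 5 match.

**Lemma 6.** *There is a universal integer $C_0$ such that the following hold for $J\ge2$.*

*(a) Let $k\ge C_0J^8D$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^D$ with average $\bar g$. With probability at least $0.99$, a uniform draw from the points $a_j=g_j-\bar g$ is $(J,1/J)$-Gaussian.*

*(b) An infinite sequence of independent standard Gaussians, each clipped at $\pm3\sqrt{\log J}$, is $(J,1/J)$-Gaussian.*

*Proof.* (a) For large $C_0$, the matrix with rows $g_j$ has operator norm at most $2\sqrt k$ with probability at least $0.995$. Centring only decreases second moments, so $\mathbb E\langle a,t\rangle^2\le4|t|^2$ on this event.

Put $H=8J^2$. Consider all functions $F(x)=\max_{i\le J}(b_i+\langle x,t_i\rangle)$ with $|b_i|\le H$ and $|t_i|\le1$. Each is 1-Lipschitz, so replacing $g_j$ by $a_j$ changes its value by at most $|\bar g|$. Symmetrization and Maurer's inequality give
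$$
\mathbb E\sup_F\Big(\int F\,d\gamma-\frac1k\sum_jF(a_j)\Big)\le\frac{2\sqrt2\,J(H+\sqrt D)+\sqrt D}{\sqrt k}\le\frac C{\sqrt{C_0}\,J}.
$$
The supremum is nonnegative. For large $C_0$, Markov's inequality bounds it by $1/(2J)$ with probability at least $0.995$.

It remains to allow unbounded offsets. Shift them so that $\max_ib_i=0$, and replace $b_i$ by $\max\{b_i,-H\}$. This can only increase the Gaussian side of (4). With $Y=\max_i|\langle a,t_i\rangle|$, it increases the other side by at most
$$
\mathbb E(2Y-H)_+\le\mathbb EY^2/H\le4J/H=1/(2J).
$$
Hence (4) holds with $\eta=1/J$.

(b) Couple $a$ with the unclipped sequence $g$. The coordinates of $g-a$ are independent and centred, with variance at most $J^{-3}$. Thus $\mathbb E\max_{i\le J}|\langle g-a,t_i\rangle|\le(J\cdot J^{-3})^{1/2}=1/J$. The second-moment condition is immediate. ∎

**Proof of the upper bounds in Theorem 2(a).** Let $(w,u)$ be the Lewis representation of $N_T$ and fix $p_0\in\mathcal S(q)$. The truth is $p=p_0+w\langle u,t\rangle$ with $t=d\int u\,(p-p_0)\,d\mu$. Estimate $t$ by
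$$
\hat t=d\Big(\frac1m\sum_{l=1}^mu(X_l)-\int u\,p_0\,d\mu\Big),
$$
and output $p_0+w\langle u,\hat t\rangle$. The estimate is unbiased, and $\mathbb E|\hat t-t|^2\le d^2/m$.

Let $s_x^2$ be the variance of $Z_x=\langle u(x),\hat t-t\rangle$. Then $\int s_x^2\,w\,d\mu\le d/m$. The risk is at most $\frac12\int\mathbb E|Z_x|\,w\,d\mu\le\frac12\sqrt{d/m}$.

Each $Z_x$ is a sum of independent centred terms bounded by $2d/m$. Goldstein's bound gives $\mathbb E|Z_x|\le\sqrt{2/\pi}\,s_x+2d/m$. Integrating yields the second bound. ∎

## Appendix D. Theoretical Results Related to the Classification

**Proof of Theorem 1(a).** Put
$$
e_0(m)=\max_{j\le m}jR_T(j)^2,\qquad e(m)=\max\{e_0(m),\min\{d,\sqrt m\}\}.
$$
Lemma 2, applied to each solution set, gives $mR_T(m)^2\le e_0(m)\le100\,mR_T(m)^2$. Together with (3), this proves (1).

The sequence $e$ is nondecreasing, and $e(1)=1$. Since $R_T$ is nonincreasing,
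$$
\frac{e_0(m+1)}{m+1}=\max\Big\{\frac{e_0(m)}{m+1},R_T(m+1)^2\Big\}\le\frac{e_0(m)}m .
$$
Hence $e(m)/m$ is nonincreasing. The upper bound just proved gives $e_0\le d/4$. Therefore $e(\infty)=d$, and the third condition holds by construction. ∎

**Proof of Theorem 1(b).** *Construction.* Write $\varphi(m)=\sqrt{e(m)/m}$. For $s\ge1$, put
$$
J_s=2^{4^s},\qquad e_s=\sup\{e(m):\varphi(m)\ge2^{-s}\}\in[1,\infty].
$$
The $e_s$ are nondecreasing. Define block dimensions recursively. With $D_{<s}=\sum_{j<s}D_j$, set $D_s=\lceil e_s\rceil$ if $e_s>D_{<s}$, and $D_s=0$ otherwise. Induction gives
$$
e_s\le D_{<s+1}\le3e_s . \tag{6}
$$
Each nonempty block is larger than all earlier blocks together. Consequently, for every $s$ there is a $j\le s$ with $D_j\ge e_s/2$.

For each nonempty block, Lemma 6 supplies a $(J_s,1/J_s)$-Gaussian vector $a^{(s)}$ of dimension $D_s$. For finite $D_s$, use part (a) with $k_s=C_0J_s^8D_s$ points. For $D_s=\infty$, use part (b).

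Let $(\mathcal X,\mu)$ be the product of the underlying spaces, and let $a$ be the concatenation of the blocks. Since $\sum_s1/J_s\le1/8$, inequality (5) shows that the functions $\langle a,t\rangle$ form a closed subspace of $L^1(\mu)$. By Lemma 4, it is the null space of an operator $T$. If $e(\infty)<\infty$, there are finitely many nonempty blocks, $\mathcal X$ is finite, and $d\le3e(\infty)$.

Now fix $m$, and let $s\ge1$ be the smallest integer with $\varphi(m)\ge2^{-s}$. Then $\varphi(m)\le2^{1-s}$ and $e(m)\le e_s$.

*Lower bound.* Choose $j\le s$ with $D_j\ge e_s/2$. If $D_j$ is finite, then $\log(2k_j/D_j)\lesssim4^j$, and Lemma 3 gives
$$
R_T(m)\gtrsim\min\{2^{-j},\sqrt{D_j/m}\}\gtrsim\varphi(m).
$$
If $D_j=\infty$, consider the densities $1+a^{(j)}_i/(3\sqrt{\log J_j})$ for $i\ge1$. They lie in one solution set, are $c2^{-j}$-separated by (5), and have KL divergence at most one from the constant density. Fano's inequality, applied to arbitrarily many of them, gives $R_T(m)\gtrsim2^{-j}\gtrsim\varphi(m)$.

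*Upper bound.* If $e(m)<\sqrt m$, the third profile condition forces $e(m)=e(\infty)$. Then $R_T(m)\le\frac12\sqrt{d/m}\le\varphi(m)$.

Suppose instead that $e(m)\ge\sqrt m$. If $s\ge2$, every $m'$ with $\varphi(m')\ge2^{1-s}$ is smaller than $m$, so $e_{s-1}\le e(m)$. By (6), $D_{<s}\le3e(m)$, and this also holds for $s=1$. The blocks with index at least $s$ together form a $(J_s,1/8)$-Gaussian vector. Lemma 5, with $E_0$ spanned by the earlier blocks, gives
$$
R_T(m)\lesssim2^{-s}+\varphi(m)+\frac{2^s}{\sqrt m}.
$$
The last term is at most $2/(\varphi(m)\sqrt m)\le2\varphi(m)$, because $\varphi(m)^2\ge m^{-1/2}$. ∎

**Proof of Theorem 3.** (a) Combine (3), the second part of Lemma 3 with $E=N_T$, and the upper bound in Theorem 2(a).

(b) A class of $n\ge2$ symbols with a common image contributes $n-1\ge n/2$ to the nullity. All null vectors are therefore supported on one set of at most $2d$ symbols. Apply Lemma 3 with $2d$ in place of $k$.

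(c) If $k<C_016^8d$, then $\psi(m)\asymp\min\{1,\sqrt{d/m}\}$ and part (a) suffices. Otherwise, let $J_0\ge16$ be the largest integer with $k\ge C_0J_0^8d$. Then $\log J_0\asymp\log(2k/d)$.

By rotation invariance, the functions $j\mapsto\langle a_j,t\rangle$ of Lemma 6(a), with $D=d$, form a uniformly distributed subspace of mean-zero vectors. With probability at least $0.99$, $a$ is $(J_0,1/8)$-Gaussian. On this event, for each $m$, apply Lemma 5 with $D_0=0$ and $J=\min\{J_0,\lceil e^{\sqrt m}\rceil\}$. It gives
$$
R_T(m)\lesssim m^{-1/4}+(\log(2k/d))^{-1/2}.
$$
Part (a) supplies the remaining bounds. ∎

## Appendix E. Theoretical Results Related to the Exact Constants

**Proof of the limit in Theorem 2(a).** Only the lower bound remains. Let $(w,u)$ be the Lewis representation of $N_T$. The densities $w(1+\langle u,t\rangle)$, $|t|<1$, lie in one solution set. At $t=0$ their score is the bounded centred vector $u$, with covariance $I/d$. With $t=z/\sqrt m$, the experiments are therefore locally asymptotically normal, with limit $\mathcal N(z,dI)$.

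Give $z$ the uniform prior on a centred ball of radius $H$. Under local asymptotic normality, the lower limit of the Bayes risks is at least the Bayes risk of the Gaussian limit (Le Cam and Yang, 2000, Chapter 6). For estimating $\langle u(x),z\rangle$ in absolute error, the latter is a number $\beta_H$ that does not depend on the unit vector $u(x)$. As the prior becomes flat, $\beta_H\to\sqrt{2d/\pi}$.

An estimator $\hat p$ yields the estimate $\sqrt m\,(\hat p(x)/w(x)-1)$ of $\langle u(x),z\rangle$ wherever $w(x)>0$. Integrating against $w$ and applying Fatou's lemma gives $\liminf_m\sqrt m\,R_T(m)\ge\beta_H/2$. Let $H\to\infty$. ∎

**Proof of Theorem 2(b).** Fix $\tau\in(0,1)$ and a large $m$. Put $J=\lfloor e^{\sqrt m/2}\rfloor$ and $\theta=(1-\tau)m^{-1/4}$.

*Step 1: Nearly Gaussian directions in the null space.* Let $(w,u)$ be the Lewis representation of a $D$-dimensional subspace of $N_T$. Let $\Gamma$ be a $J\times D$ standard Gaussian matrix, and let $\nu_D$ be the law of $\Gamma u(x)$ when $x$ is drawn from $w$.

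For $F\in L^2(\gamma)$, the random number $\int F\,d\nu_D$ has mean $\int F\,d\gamma$. The Hermite expansion bounds the covariance of $F(\Gamma u)$ and $F(\Gamma u')$ by $|\langle u,u'\rangle|\operatorname{Var}_\gamma F$. For independent draws from $w$, $\mathbb E\langle u,u'\rangle^2=1/D$. Hence the variance of $\int F\,d\nu_D$ is at most $D^{-1/2}\operatorname{Var}_\gamma F$.

Apply this to a countable convergence-determining family and to $F=|\cdot|^2$. Along a subsequence $D\to\infty$, we can fix the matrices so that $\nu_D\to\gamma$ weakly, with bounded second moments.

*Step 2: Reduction to Gaussian space.* For a centred law $\nu$ on $\mathbb R^J$, define
$$
b(z)=1+\theta\Big(|z|_\infty-\int|\cdot|_\infty\,d\nu\Big),\qquad f_i(z)=b(z)+\theta z_i .
$$
For $\nu=\gamma$ and large $m$, we have $\theta\,\mathbb E|g|_\infty\le\theta\sqrt{2\log2J}\le1-\tau/2$. Thus $b,f_i\ge\tau/2$. For $\nu=\nu_D$ and large $D$, the functions $w\,f_i(\Gamma u)$ are consequently densities. Their differences lie in $N_T$.

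Under the uniform prior on $i$, their Bayes risk is at least
$$
B(\nu)=\frac12\int\min_{y\in\mathbb R}\frac1J\sum_{i=1}^J|y-f_i(z)|\prod_{l=1}^mf_i(z^{(l)})\;d\nu^{m+1}.
$$
The integrand is continuous in its variables and in the centring constant of $b$. It grows at most linearly in each variable. Step 1 therefore gives $B(\nu_D)\to B(\gamma)$, and so $R_T(m)\ge B(\gamma)$.

*Step 3: The index cannot be identified.* From now on $\nu=\gamma$, and constants may depend on $\tau$. The Gaussian Poincaré inequality gives $\mathbb E(b-1)^2\le\theta^2$. Since $b\ge\tau/2$, it follows that $\mathbb E[g_1^2/b]\to1$.

Let $L=\sum_l\log(f_1/b)(z^{(l)})$, with the samples drawn from $f_1$. The inequality $(1+y)\log(1+y)\le y+y^2/2+|y|^3$, used with $y=\theta z_1/b$, gives
$$
\mathbb EL\le(1+o(1))\,\frac{m\theta^2}2=(1+o(1))(1-\tau)^2\,\frac{\sqrt m}2 .
$$
Also $|\log(f_1/b)|\le2\theta|z_1|/\tau$, so $\operatorname{Var}L=O(m\theta^2)=O(\sqrt m)$.

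Set $\Lambda=(1-\tau)\sqrt m/2$. Changing measure to the product of the density $b$ shows that any rule guesses $i$ correctly with probability at most $\mathbb P(L>\Lambda)+e^\Lambda/J$. This tends to zero by Chebyshev's inequality. The posterior weights $\omega=(\omega_i)$ thus satisfy $\mathbb E|\omega|^2\le\mathbb E\max_i\omega_i\to0$.

*Step 4: The remaining error.* Fix $\omega$, and put $A=\sum_i\omega_i|g_i|$. A minimizer $y$ of $\sum_i\omega_i|y-g_i|$ satisfies $|y|\le2A$. Since $|y-g_i|\ge\operatorname{sign}(g_i)(g_i-y)$,
$$
\min_y\sum_i\omega_i|y-g_i|\ge A-2A\Big|\sum_i\omega_i\operatorname{sign}(g_i)\Big| .
$$
By Cauchy–Schwarz, the right side has expectation at least $\sqrt{2/\pi}-2|\omega|$. Hence
$$
B(\gamma)\ge\frac\theta2\Big(\sqrt{2/\pi}-2\,\mathbb E|\omega|\Big)=(1-\tau-o(1))\,\frac{m^{-1/4}}{\sqrt{2\pi}} .
$$
Let $\tau\to0$. ∎

**Proof of Theorem 2(c).** Take $\mathcal X=\mathbb R^{\mathbb N}$, $\mu=\gamma$, and $N_T=\{\langle x,t\rangle:t\in\ell^2\}$. Since $\frac12\|\langle x,t\rangle\|_1=|t|/\sqrt{2\pi}$, this space is closed and Lemma 4 applies.

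*Reduction.* Write a solution set as $\{p_0+\langle x,t\rangle:t\in K\}$, where $K$ is convex and contains $0$. As in Section 3.2, every finite subset of $K$ has Gaussian width at most one. Thus $|t|\le\sqrt{2\pi}$ on $K$, and $K$ is totally bounded by Sudakov minoration. Discarding the coordinates of $t$ beyond the first $n$ therefore costs an error that tends to zero uniformly on $K$. The marginal of the first $n$ coordinates of $x$ has a density of the same form.

It suffices to estimate $t$ when $\mathcal X=\mathbb R^n$ and $K$ is compact and convex, with $\mathbb E\sup_{t\in K}\langle g,t\rangle\le1$. Our bound will not depend on $n$.

*The estimator.* Let $A=\{p_0\le m\}$, so that $\gamma(A^c)\le1/m$. Put
$$
Z=\frac1m\sum_{l=1}^m\mathbf 1_A(X_l)X_l-\int_Ax\,p_0\,d\gamma ,
$$
and let $\hat t$ be the Euclidean projection of $Z$ onto $K$. By Hölder's inequality,
$$
|\mathbb EZ-t|=\Big|\int_{A^c}x\langle x,t\rangle\,d\gamma\Big|\le|t|\sqrt{3/m}.
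$$

*Gaussian coupling.* Let $P$ be the true law, $p$ its density, and $\alpha=P(A)$. We have $\int_Ap^2\,d\gamma\le2m+4\pi$. If $\alpha>0$, Jensen's inequality gives
$$
\alpha\,D_{\rm KL}(P(\cdot\mid A)\,\|\,\gamma)\le\alpha\log\frac{2m+4\pi}{\alpha^2}\le C\log2m .
$$
By Talagrand's inequality, we can couple each $X_l$ with a standard Gaussian $G_l$, independent of $\mathbf 1_A(X_l)$, so that $\mathbb E[\mathbf 1_A(X_l)|X_l-G_l|^2]\le C\log2m$. This is trivial if $\alpha=0$. Take the couplings independent across $l$, and write
$$
Z=t+\xi+\zeta,\qquad\xi=\frac1m\sum_l\mathbf 1_A(X_l)G_l .
$$
The remainder $\zeta$ is the bias plus the centred average of the vectors $\mathbf 1_A(X_l)(X_l-G_l)$. Hence $\mathbb E|\zeta|\le C\sqrt{(\log2m)/m}$.

*The error.* Given the indicators, $\xi$ has law $\mathcal N(0,\sigma^2I)$ with $\sigma\le m^{-1/2}$. Let $y$ be the projection of $t+\xi$ onto $K$. The projection inequality gives $|y-t|^2\le\langle\xi,y-t\rangle$, and the width bound then gives $\mathbb E|y-t|^2\le m^{-1/2}$. Projection is 1-Lipschitz, so $\mathbb E|\hat t-t|\le m^{-1/4}+\mathbb E|\zeta|$. Dividing by $\sqrt{2\pi}$ proves the claim. ∎

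## Appendix F. Theoretical Results Related to the Information Projection

**Proof of Theorem 4.** Fix $m$ and let $J=\max\{16,\lceil e^{\sqrt m}\rceil\}$. Take the points $a_1,\dots,a_k\in\mathbb R^D$ of Lemma 6(a), with $k=C_0J^8D$. As $D\to\infty$, Gaussian tail bounds show that, with probability tending to one, all entries of their Gram matrix differ from those of $DI$ by $O(\sqrt{D\log k})$. For large $D$, we can therefore fix a $(J,1/J)$-Gaussian configuration with
$$
|a_j|^2\ge D/2,\qquad|\langle a_i,a_j\rangle|\le\frac D{20m}\quad(i\ne j). \tag{7}
$$

Let $\mathcal X=\{\pm1\}\times\{1,\dots,k\}$, with points $(\sigma,j)$ and uniform $\mu$. Let $N_T$ consist of the functions $\alpha\sigma+\langle a_j,t\rangle$. Lemma 5 with $D_0=1$ gives $R_T(m)\le Cm^{-1/4}$.

Take $p=1+\sigma/2$. Its solution set is
$$
\mathcal S=\{1+\alpha\sigma+\langle a_j,t\rangle:\ \langle a_j,t\rangle\ge|\alpha|-1\text{ for all }j\}.
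$$
Fix any sample $X_1,\dots,X_m$. An information projection $h^\dagger$ maximizes the likelihood over the convex set $\mathcal S$. It is positive at the sample points, and first-order optimality gives
$$
\frac1m\sum_l\frac{p'(X_l)}{h^\dagger(X_l)}\le1\qquad\text{for every }p'\in\mathcal S. \tag{8}
$$

Let $t^\circ=\frac6D\sum_ia_i$, where the sum runs over the distinct indices in the sample. By (7), $p'=1+\langle a_j,t^\circ\rangle$ is nonnegative everywhere and at least $3$ at each sample point. So (8) implies
$$
\frac1m\sum_l\frac1{h^\dagger(X_l)}\le\frac13 . \tag{9}
$$

Suppose that the coefficient $\alpha$ of $h^\dagger$ is nonzero. Then
$$
h^\dagger=|\alpha|\,(1+\operatorname{sign}(\alpha)\,\sigma)+(1-|\alpha|)\,p''\qquad\text{for some }p''\in\mathcal S .
$$
This also holds for $|\alpha|=1$, since a nonnegative function of mean zero vanishes. Divide by $h^\dagger$ and average over the sample. By (8) and (9), $1\le\frac23|\alpha|+1-|\alpha|<1$, a contradiction.

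Hence $\alpha=0$, and $h^\dagger$ gives probability $1/2$ to the event $\sigma=1$. The true density gives it probability $3/4$. ∎
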